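# The price of cross-validating a bandwidth matrix in semiparametric count regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semiparametric discrete kernel estimators correct a parametric start additively or multiplicatively, with one bandwidth per covariate chosen by cross-validation. We ask whether choosing the bandwidths can cost more than smoothing gains. The covariates have finite support, the start is fixed, its correction depends on every covariate, and the errors satisfy moment and nondegeneracy conditions. The best fixed bandwidths improve the risk of the cell means by order $n^{-2}$, and a single cross-validated bandwidth changes it by $O(n^{-2})$. With two or more cross-validated bandwidths, the worst-case excess risk has exact order $n^{-7/4}$, for every start and every grid. For two covariates we obtain a uniform expansion of the risk. When the errors have zero third moment, it yields the exact constant and a criterion for deciding between the two orders. This criterion separates the two corrections. For a uniform design on a square, a common kernel and identically distributed errors with zero third moment, the additive estimator has excess risk $O(n^{-2})$ for every start, whereas the multiplicative estimator has worst-case excess risk of order $n^{-7/4}$ for almost every start.

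**Keywords:** Discrete multivariate kernel; Parametric start; Cross-validation; Second-order risk

## 1 Introduction

Kernel correction of a parametric start was developed for densities by Hjort and Glad (1995) and for regression by Glad (1998); Fan, Wu and Feng (2009) treat additive and multiplicative corrections together. Djerroud, Senga Kiessé and Adjabi (2020) adapted both corrections to several count covariates and selected a diagonal bandwidth matrix by least squares cross-validation (LSCV). Their two estimators performed almost identically in simulations, and they left the task of distinguishing them to future work.

On a finite support such comparisons are of second order. Cross-validated bandwidths of relevant discrete covariates are $O_p(n^{-1})$ (Ouyang, Li and Racine, 2009), so the kernel estimator is equivalent to the cell means at first order. The case for smoothing rests on a smaller gain in mean squared error; see Kiefer and Racine (2009). Such gains can survive data-driven tuning. Heiler and Mareckova (2021) show that a plug-in shrinkage estimator dominates the cell means in asymptotic risk once there are more than three cells.

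The cost of tuning was studied by Tibshirani and Rosset (2019) and bounded for finite families of linear smoothers by Cauchois, Ali and Duchi (2021). With a fixed number of cells, that bound is of order $n^{-1}$, like the risk itself. Dæhlen, Hjort and Hobæk Haff (2026) derive first-order limit laws for tuned estimators at a unique, nonsingular optimum. These results do not say whether cross-validating several bandwidths costs more than the second-order gain it is meant to secure.

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $Y=m(X)+e$ and $\mathbb E(e\mid X)=0$. Given a fixed start $r$, write
$$m=r+\rho\,\varphi ,\tag{1}$$
with $\rho\equiv1$ for the additive correction and $\rho=r>0$ for the multiplicative one.

We make two contributions, for a finite support and a correction $\varphi$ that depends on every covariate. First, the worst-case cost of cross-validating two or more bandwidths has exact order $n^{-7/4}$, which exceeds the gain of the best fixed bandwidths by a factor of order $n^{1/4}$. Second, for two covariates and errors with zero third moment, we determine when this order occurs and with which constant. The answer differs between the two corrections. Section 2 describes the kernels and Section 3 states the results. Section 4 evaluates the constant in an example and Section 5 concludes. Proofs are in the Appendix.

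## 2 Discrete multiple kernels

Let $X$ have a positive probability mass function (pmf) $f$ on $\mathbb T=\prod_{j=1}^d\mathbb T_j$. Each $\mathbb T_j$ consists of $c_j\ge2$ consecutive integers, which we label $0,\dots,c_j-1$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $^*$ denote the inner product, norm and adjoint in $L^2(f)$, and $|\cdot|$ is the Euclidean norm.

Let $\mathbf H=\mathbf{Diag}(h)$, where $h=(h_1,\dots,h_d)$ and $h_j\in[0,\bar h_j]$. Normalizing constants cancel in a Nadaraya–Watson ratio. The $j$th associated kernel therefore enters only through its relative weights
$$k_{j,h_j}(y,z)=K^{[j]}_{y,h_j}(z)/K^{[j]}_{y,h_j}(y).$$
We assume that these are symmetric in $(y,z)$ and continuous in $h_j$, and that for $y\ne z$,
$$k_{j,h_j}(y,z)=h_jk_j(y,z)+O(h_j^2),\qquad k_{j,h_j}(y,z)\ge h_jk_j(y,z)/C\ge0 .$$
We set $k_j(y,y)=0$ and assume that the graph $\{k_j>0\}$ on $\mathbb T_j$ is connected. The multiple kernel is $k_{\mathbf H}(x,x')=\prod_jk_{j,h_j}(x_j,x_j')$.

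**Example 1.** The kernel of Aitchison and Aitken (1976), with $\bar h_j=1-1/c_j$, has $k_j(y,z)=1/(c_j-1)$ for $y\neq z$.

**Example 2.** The triangular kernel with arm $a\ge1$ (Kokonendji, Senga Kiessé and Zocchi, 2007) has relative weights $1-\{|y-z|/(a+1)\}^{h_j}$ for $1\le|y-z|\le a$. Thus $k_j(y,z)=\log\{(a+1)/|y-z|\}$ in that range. The whole range $h_j\in[0,\infty]$ is covered after replacing $h_j$ by $h_j/(1+h_j)$.

Let $x^{j,z}$ be $x$ with its $j$th coordinate replaced by $z$. Smoothing in direction $j$ acts at first order through
$$L_j\varphi(x)=\sum_zk_j(x_j,z)\frac{f(x^{j,z})}{f(x)}\{\varphi(x)-\varphi(x^{j,z})\}.$$
We denote the diagonal entries of $L_j$ by $\ell_j(x)$. By the maximum principle, $L_j\varphi=0$ exactly when $\varphi$ does not depend on $x_j$.

## 3 Cross-validated semiparametric multiple kernel regression

### 3.1 Excess risk

With $\rho$ as in (1), both estimators are given by
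$$\widehat m_{\mathbf H}(x)=r(x)+\rho(x)\frac{\sum_ik_{\mathbf H}(x,X_i)\{Y_i-r(X_i)\}/\rho(X_i)}{\sum_ik_{\mathbf H}(x,X_i)} .$$
The case $r\equiv0$, $\rho\equiv1$ is the Nadaraya–Watson estimator, and $\mathbf H=0$ gives the cell means $\bar Y$. If some cell has fewer than two observations, we set all estimators equal to $r$. Let $\mathbf H_{cv}$ be any measurable global minimizer of the leave-one-out criterion
$$\mathrm{LSCV}(\mathbf H)=\frac1n\sum_i\{Y_i-\widehat m_{\mathbf H,-i}(X_i)\}^2 .$$
For fixed or random $\mathbf H$, the excess risk over the cell means is
$$\Delta_n(\mathbf H)=\mathbb E\|\widehat m_{\mathbf H}-m\|^2-\mathbb E\|\widehat m_0-m\|^2 .$$

For $\eta>0$, let $\mathcal P_\eta$ be the class of laws of $(X,Y)$ such that, for all $x$ and $j$:

* **(A1)** $f(x)\ge\eta$ and $|m(x)|\le1/\eta$;
* **(A2)** $\mathbb E(e^{16}\mid X=x)\le1/\eta$, and the conditional covariance matrix of $(e,e^2)$ has eigenvalues at least $\eta$;
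* **(A3)** $\|L_j\varphi\|\ge\eta$.

Condition (A2) excludes two-valued errors, and (A3) says that the correction depends on every covariate. Constants $C$ and $O(\cdot)$ terms depend only on $\eta$, $\mathbb T$, $r$ and the kernels.

Let $\sigma^2(x)$ and $\mu_3(x)$ be the second and third conditional moments of $e$, and put
$$\tau_j=\sum_x\sigma^2(x)\ell_j(x),\qquad M_j=\tau_j^{-1}\rho L_j\rho^{-1},\qquad V_j=M_j(m-r).$$
The function $V_j$ is the bias incurred in direction $j$ per unit of variance reduction. Let $p$ be the point of smallest norm in the convex hull of $V_1,\dots,V_d$. We show in the Appendix that $\|p\|\ge1/C$.

**Theorem 1.** *For every start and either correction, the following hold uniformly on $\mathcal P_\eta$.*

*(i) Over nonrandom bandwidths, $\inf_{\mathbf H}\Delta_n(\mathbf H)=-n^{-2}\|p\|^{-2}+O(n^{-5/2})$.*

*(ii) If LSCV is minimized over scalar matrices only, in particular if $d=1$, the excess risk is $O(n^{-2})$.*

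*(iii) In general $|\Delta_n(\mathbf H_{cv})|\le Cn^{-7/4}$. If $d\ge2$ and $\eta$ is small enough, then for all large $n$,*
$$\sup_{\mathcal P_\eta}\Delta_n(\mathbf H_{cv})\ge n^{-7/4}/C,\qquad \inf_{\mathcal P_\eta}\Delta_n(\mathbf H_{cv})\le-n^{-7/4}/C .$$

*Proof.* See the Appendix.

The worst-case regret against the best fixed bandwidth matrix is therefore also of exact order $n^{-7/4}$. No number of cells makes the cross-validated estimator dominate the cell means on these classes.

### 3.2 Two competing bandwidths

For $d\ge2$, put
$$D=\tfrac12(M_1-M_2),\quad V=\tfrac12(V_1+V_2),\quad w=D(m-r),\quad \alpha=\langle V,w\rangle=\tfrac14(\|V_1\|^2-\|V_2\|^2).$$
As a function of $\theta=(f,m,\sigma^2)$, the number $\alpha$ has influence function
$$\zeta=u(X)+e\,b(X)+\{e^2-\sigma^2(X)\}\,v(X).$$
Here $u(x)$ is $\partial\alpha/\partial f(x)$, centred under $f$, and
$$b=\tfrac12(M_1^*V_1-M_2^*V_2),\qquad v=-\frac1{2f}\Big(\|V_1\|^2\frac{\ell_1}{\tau_1}-\|V_2\|^2\frac{\ell_2}{\tau_2}\Big).$$
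Let $s^2=\mathbb E\zeta^2$ and $g=\mathbb E(e\zeta\mid X=\cdot)=\sigma^2b+\mu_3v$. Let $N$ be standard normal, with distribution function $\Phi$.

**Theorem 2.** *Consider the laws in $\mathcal P_\eta$ such that $\langle V_j,p\rangle\ge\|p\|^2+\eta$ for all $j\ge3$; this is no restriction when $d=2$. Uniformly over these laws,*
$$n^2\Delta_n(\mathbf H_{cv})=\Lambda_n+O(1),\qquad \Lambda_n=\frac{2\langle w,g\rangle}{\|p\|^2\|w\|^2}\Pr\Big(\Big|\alpha+\frac{sN}{\sqrt n}\Big|<\|w\|^2\Big),\tag{2}$$
*where $\Lambda_n=0$ if $w=0$.*

*Proof.* See the Appendix.

Call $m$ a *tie* if $V_1=V_2\ne0$. At a tie the first two bandwidths are interchangeable at leading order, and
$$b=D^*V,\qquad g(x)=\sigma^2(x)b(x)-\|V\|^2\mu_3(x)D(x,x)/f(x).\tag{3}$$

**Corollary 1.** *Consider a law in some $\mathcal P_\eta$ for which $m$ is a tie and $\langle V_j,V\rangle>\|V\|^2$ for $j\ge3$. Suppose that a function $\xi$ satisfies $\langle V,D\xi\rangle=0$ and $\langle g,D\xi\rangle\ne0$. Keep $f$ and the error laws fixed. Then along the two sequences $m\pm n^{-1/4}\xi$, the quantity $n^{7/4}\Delta_n(\mathbf H_{cv})$ has nonzero limits of opposite signs.*

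**Remark 1.** The exponent can be understood as follows. Switching from one bandwidth to the other moves the estimate by about $\|w\|/n$. If the switch is correlated with the error of the cell means, it changes the risk by about $\|w\|n^{-3/2}$. The switch can stay random as long as $\|w\|^2$ is at most of order $n^{-1/2}$.

For the rest of this subsection let $d=2$. Fix $f$ and error laws satisfying (A2) for some $\eta$, with $\mu_3\equiv0$, and let only $m$ vary. Call $m$ *regular* if $\varphi$ depends on both covariates. At a tie, let $\Pi$ be the orthogonal projection onto $\mathrm{range}(D)\cap V^\perp$, and define
$$\kappa(m)=\frac{2\|\Pi g\|}{\|V\|^2\sqrt s},\qquad \gamma=\max_{z>0}\frac{2\Phi(z)-1}{\sqrt z}\approx0.709,$$
with $\kappa(m)=0$ if $s=0$. Call the estimator *stable* if $\kappa$ vanishes at every tie, which includes the case without ties.

**Theorem 3.** *In this setting:*

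*(i) If the estimator is stable, then $\Delta_n(\mathbf H_{cv})=O(n^{-2})$ uniformly on every compact set of regular functions.*

*(ii) Otherwise, for every closed ball $\mathcal B$ of regular functions that has positive radius and is centred at a tie,*
$$\lim_nn^{7/4}\sup_{m\in\mathcal B}\Delta_n(\mathbf H_{cv})=-\lim_nn^{7/4}\inf_{m\in\mathcal B}\Delta_n(\mathbf H_{cv})=\gamma\max_{\text{ties }m\in\mathcal B}\kappa(m)>0 .$$
*Moreover, $\liminf_nn^2\Delta_n(\mathbf H_{cv})$ takes arbitrarily large values at fixed functions $m\in\mathcal B$.*

*Proof.* See the Appendix.

### 3.3 Additive and multiplicative estimators

**Theorem 4.** *Let the two covariates be independent with a common pmf $\pi$ on $c$ points, and use the same kernel for both. Let $e$ be independent of $X$, satisfy (A2) and have zero third moment.*

*(i) If $\rho(x)=\rho_1(x_1)\rho_1(x_2)$, the estimator is stable if and only if $\rho_1^2/\pi$ is constant. In particular, whatever the start, the additive estimator is stable if and only if $\pi$ is uniform.*

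*(ii) For every $\pi$, the multiplicative estimator is unstable for Lebesgue-almost every positive start.*

*(iii) Let $\pi$ be uniform. Use the Aitchison–Aitken kernel with $c\ge3$, or the triangular kernel with $a=1$ and $c\ge4$. If $r(x_1,x_2)=r(x_2,x_1)$, the multiplicative estimator is stable if and only if $r$ is constant.*

*Proof.* See the Appendix.

The three starts simulated by Djerroud et al. (2020) are symmetric, nonconstant and positive on $\{1,\dots,10\}^2$. For a uniform design on that grid, with their kernel and normal errors, each gives a stable additive estimator and an unstable multiplicative one. Part (i) also covers the ordinary Nadaraya–Watson estimator.

**Remark 2.** The condition on the third moment is needed. Take the additive estimator with uniform $\pi$, the triangular kernel with $a=1$, $c\ge3$, and a constant $\mu_3\ne0$. Then $D=D^*$. By the proof of Theorem 4, $\ker D$ consists of symmetric functions, and $DV=0$ at a tie. By (3), $g$ is a nonzero multiple of $\ell_1-\ell_2$, which is antisymmetric and nonzero. Hence $g=D\xi$ for some $\xi$, and $\langle V,g\rangle=0$. Corollary 1 gives the order $n^{-7/4}$.

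## 4 Numerical illustration

Take two independent Bernoulli$(2/3)$ covariates, standard normal errors and the Nadaraya–Watson estimator with the kernel of Example 1. Let
$$m(0,0)=4,\qquad m(1,0)=m(0,1)=-1,\qquad m(1,1)=1/4 .$$
Then $\tau_1=\tau_2=5$ and $V_1=V_2=m/2$, so $m$ is a tie with $\|V\|^2=9/16$.

The functions $u,b,v$ are antisymmetric, with values $9/40$, $-9/80$ and $243/640$ at $(1,0)$. This gives $\Pi g=g$, $\|g\|=3/40$, $s\approx0.395$ and $\gamma\kappa(m)\approx0.30$. On small balls around $m$, the largest excess risk is thus asymptotically about $0.30\,n^{-7/4}$. The best fixed bandwidths gain only about $1.78\,n^{-2}$.

## 5 Concluding remarks

A diagonal bandwidth matrix can improve on a scalar one by at most $O(n^{-2})$ when both are chosen optimally. Selecting it by cross-validation can cost order $n^{-7/4}$. Both effects are small beside the risk itself, which is of order $n^{-1}$, but they decide whether smoothing improves on the cell means.

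Exact ties are special. However, (2) is uniform in the law, so the large losses at fixed $m$ in Theorem 3 persist under small changes of the design. Estimated starts, unbounded supports and the exact worst-case constant for $d\ge3$ are not treated here.

## Appendix

Throughout, $n$ is sufficiently large.

### Preliminaries

For Euclidean vectors $W=(W_1,\dots,W_d)$, let $p(W)$ be the point of smallest norm in their convex hull. For $\beta\in[0,\infty)^d$ put
$$Q_W(\beta)=\Big|\sum_j\beta_jW_j\Big|^2-2\sum_j\beta_j .$$
Part (b) below is a case of the classical Hölder continuity of metric projections (Daniel, 1974).

**Lemma 1.** *Write $P=p(W)$ and $P'=p(W')$.*

*(a) If $P\ne0$, then $Q_W$ has minimum $-|P|^{-2}$, attained at a point with $\sum\beta_j=|P|^{-2}$, and*
$$Q_W(\beta)+|P|^{-2}\ge\Big|\sum\beta_jW_j-P/|P|^2\Big|^2 .$$

*(b) If $\delta=\max_j|W_j-W'_j|$, then $\big||P|-|P'|\big|\le\delta$ and $|P-P'|^2\le(|P|+|P'|)\delta$.*

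*Proof.* Minimality gives $W_j\cdot P\ge|P|^2$, with equality whenever $W_j$ has positive weight in $P$. Expanding the square proves the inequality in (a). The weights of $P$, divided by $|P|^2$, attain the minimum. Each convex hull lies within $\delta$ of the other, which gives the first bound in (b) and $P\cdot P'\ge|P|^2-|P|\delta$. Adding the symmetric inequality gives the second bound. ∎

We use the following result.

**Theorem (Bonis, 2020, Theorem 1).** *Let $T_i$ be independent copies of a centred vector $T\in\mathbb R^k$ with identity covariance and finite fourth moment. The quadratic Wasserstein distance between the law of $n^{-1/2}\sum_{i\le n}T_i$ and the standard normal law is at most*
$$14\,k^{1/4}\,\big\|\mathbb E(TT^\top|T|^2)\big\|_{HS}^{1/2}\,n^{-1/2}.$$

*Gaussian coupling.* Let $T$ collect the variables $\mathbb I_{X=x}-f(x)$, with one cell omitted, together with all $e\mathbb I_{X=x}$ and $\{e^2-\sigma^2(x)\}\mathbb I_{X=x}$. By (A1) and (A2), its covariance matrix has eigenvalues in $[1/C,C]$, and $\mathbb E|T|^8\le C$. Let $\bar T$ be its sample mean and let $\mathcal E=\{|\bar T|\le\epsilon_0\}$, for a small constant $\epsilon_0$. Since $\mathbb E|\bar T|^8\le Cn^{-4}$, we have $\Pr(\mathcal E^c)\le Cn^{-4}$.

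Let $n_x$ be the cell counts and $\hat\theta=(\hat f,\bar Y,\hat\sigma^2)$, where $\hat f(x)=n_x/n$ and $\hat\sigma^2(x)$ has divisor $n_x$. A hat on any other function of $\theta$ denotes its value at $\hat\theta$. On $\mathcal E$, the vector $\hat\theta$ is a smooth function of $\bar T$, with uniformly bounded first and second derivatives. Taylor's formula and Bonis's theorem give, on an extended probability space,
$$\hat\theta=\theta+G/\sqrt n+R\ \text{ on }\mathcal E,\qquad \mathbb E(|R|^2\mathbb I_{\mathcal E})\le Cn^{-2}.\tag{4}$$
Here $G=(G_f,G_m,G_\sigma)$ is centred Gaussian, with the covariance of
$$\Big(\mathbb I_{X=x}-f(x),\ \ e\mathbb I_{X=x}/f(x),\ \ \{e^2-\sigma^2(x)\}\mathbb I_{X=x}/f(x)\Big)_x .$$

*The smoothing operator.* Put $f_{\mathbf H}(x)=\sum_{x'}k_{\mathbf H}(x,x')f(x')$ and
$$A_{\mathbf H}\varphi(x)=\varphi(x)-\sum_{x'}k_{\mathbf H}(x,x')f(x')\varphi(x')/f_{\mathbf H}(x).$$
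Then $\widehat m_{\mathbf H}=\bar Y-\rho\hat A_{\mathbf H}\hat\varphi$ and $A_{\mathbf H}=\sum_jh_jL_j+O(|h|^2)$. By symmetry of the kernel,
$$\langle f_{\mathbf H}\varphi,A_{\mathbf H}\varphi\rangle=\tfrac12\sum_{x,x'}k_{\mathbf H}(x,x')f(x)f(x')\{\varphi(x)-\varphi(x')\}^2 .$$
By (A3), in each direction some edge carries a difference of $\varphi$ of size at least $1/C$. The right side is therefore at least $|h|/C$, and
$$\|\rho A_{\mathbf H}\varphi\|\ge|h|/C .\tag{5}$$
Letting $h\to0$ along rays shows that $\|p\|\ge1/C$. For small $\epsilon_0$, these bounds also hold at $\hat\theta$ on $\mathcal E$.

Put $W_j=\sqrt f\,V_j$, so that $p(W)=\sqrt f\,p$, and let $\varepsilon=\sqrt f\,G_m$.

**Lemma 2.** *Uniformly on $\mathcal P_\eta$,*
$$n^2\Delta_n(\mathbf H_{cv})=-\frac{2\sqrt n}{\|p\|^2}\,\mathbb E\big[\varepsilon\cdot\{p(\hat W)-p(W)\}\,\mathbb I_{\mathcal E}\big]+O(1).\tag{6}$$

*Proof.* An observation in cell $x$ has weight $\{1-\hat A_{\mathbf H}(x,x)\}/n_x$ in its own fitted value. The leave-one-out identity for weighted means gives
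$$\mathrm{LSCV}(\mathbf H)=\sum_x\hat f(x)\big\{\hat\sigma^2(x)+(\rho\hat A_{\mathbf H}\hat\varphi)(x)^2\big\}\Big\{\frac{n_x}{n_x-1+\hat A_{\mathbf H}(x,x)}\Big\}^2 .$$
On $\mathcal E$ we have $0\le\hat A_{\mathbf H}(x,x)\le C|h|$. Hence $\mathrm{LSCV}(\mathbf H)-\mathrm{LSCV}(0)$ equals
$$\{1+O(n^{-1})\}\sum_x\hat f(x)(\rho\hat A_{\mathbf H}\hat\varphi)(x)^2-\frac2n\sum_x\hat\sigma^2(x)\hat A_{\mathbf H}(x,x)+O(|h|n^{-2}).$$
By (5), this is at least $|h|^2/C-C|h|/n$. Every global minimizer therefore has $|h|\le C/n$. In any such range, with $\beta_j=nh_j\hat\tau_j$,
$$n^2\{\mathrm{LSCV}(\mathbf H)-\mathrm{LSCV}(0)\}=Q_{\hat W}(\beta)+O(n^{-1}).$$

The minimizer in Lemma 1(a) is bounded, so it corresponds to permitted bandwidths. Thus the cross-validated $\beta$ minimizes $Q_{\hat W}$ to within $O(n^{-1})$, and Lemma 1(a) gives
$$\sum_j\beta_j\hat W_j=p(\hat W)/|p(\hat W)|^2+O(n^{-1/2}).$$
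By the first bound in Lemma 1(b), on $\mathcal E$,
$$n\sqrt f\,(\bar Y-\widehat m_{\mathbf H_{cv}})=p(\hat W)/\|p\|^2+O(n^{-1/2}+|\hat\theta-\theta|).$$
The difference of the two losses on $\mathcal E$ is $-2\langle\bar Y-m,\bar Y-\widehat m_{\mathbf H_{cv}}\rangle+O(n^{-2})$. By (4), $n^2$ times this difference equals
$$-2\sqrt n\,\varepsilon\cdot p(\hat W)/\|p\|^2+O\{1+n|R|+|\varepsilon|(1+\sqrt n|\hat\theta-\theta|)\}.$$
The remainder has bounded expectation on $\mathcal E$. We may subtract $p(W)$ because $\mathbb E(\varepsilon\mathbb I_{\mathcal E})=O(n^{-2})$.

Finally, all the estimators are bounded by $C(1+\max|\bar Y(x)|)$, where the maximum is over nonempty cells. This bound has bounded fourth moment, by Jensen's inequality given the design. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(n^{-2})$ to either risk. ∎

### Proof of Theorem 1: parts (i), (ii) and the upper bound in (iii)

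For (i), condition on a design with $|\hat f-f|\le\epsilon_0$; the other designs contribute an exponentially small amount. The bias–variance decomposition gives the conditional excess risk
$$\|\rho\hat A_{\mathbf H}\varphi\|^2-2\sum_xf(x)\sigma^2(x)\hat A_{\mathbf H}(x,x)/n_x+O(|h|^2/n).$$
By the argument for (5), this is positive unless $|h|\le C/n$. In that range it equals $n^{-2}\{Q_W(\beta)+O(|\hat f-f|+n^{-1})\}$, with $\beta_j=nh_j\tau_j$. Take expectations and apply Lemma 1(a).

For (ii), the proof of Lemma 2 applies with the single vector $W=\sum\tau_jW_j/\sum\tau_j$. Then $p(\hat W)-p(W)=O(|\hat\theta-\theta|)$, so (6) is $O(1)$.

For (iii), Lemma 1(b) gives $|p(\hat W)-p(W)|\le C|\hat\theta-\theta|^{1/2}$, so (6) is $O(n^{1/4})$. ∎

### Proof of Theorem 2 and Corollary 1

By Lemma 1(b), for small $\epsilon_0$ we have $\hat W_j\cdot p(\hat W)>|p(\hat W)|^2$ on $\mathcal E$ for all $j\ge3$. Thus $p(\hat W)$ is the point of smallest norm on the segment $[\hat W_1,\hat W_2]$. If $w=0$, it lies within $C|\hat\theta-\theta|$ of $p(W)$, and (6) gives the result.

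Suppose that $\lambda=\|w\|>0$, and let $\psi(z)=\max\{-1,\min(z,1)\}$. Then
$$p(\hat W)=\hat f^{1/2}(\hat V-\hat t\,\hat w),\qquad \hat t=\psi(\hat\alpha/\hat\lambda^2),$$
with $\hat t=0$ if $\hat\lambda=0$. Since $|\psi(z)-\psi(\nu z)|\le1-\nu$ for $0\le\nu\le1$,
$$\lambda\,|\hat t-\psi(\hat\alpha/\lambda^2)|\le2|\hat\lambda-\lambda|\le C|\hat\theta-\theta| .$$

By (4), $\hat\alpha=\alpha+Z/\sqrt n+R'$, where $Z=\nabla\alpha\cdot G$ has variance $s^2$ and $\mathbb E(|R'|\mathbb I_{\mathcal E})\le C/n$. Put $t=\psi\{(\alpha+Z/\sqrt n)/\lambda^2\}$. Then
$$\lambda\,|\psi(\hat\alpha/\lambda^2)-t|\le\min(2\lambda,|R'|/\lambda)\le(2|R'|)^{1/2}.$$
Neither bound deteriorates as $\lambda\to0$. Consequently $\{p(\hat W)-\sqrt f(V-tw)\}\mathbb I_{\mathcal E}$ has root mean square $O(n^{-1/2})$, uniformly.

Substitute this in (6). The indicator can now be removed, since $t$ is bounded and $\Pr(\mathcal E^c)\le Cn^{-4}$. We obtain
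$$n^2\Delta_n(\mathbf H_{cv})=2\sqrt n\,\|p\|^{-2}\,\mathbb E\{\langle G_m,w\rangle\,t\}+O(1).$$
The Gaussian variables $\langle G_m,w\rangle$ and $Z$ have covariance $\mathbb E\{e\,w(X)\zeta\}=\langle w,g\rangle$. Gaussian integration by parts (Stein, 1981) gives
$$\mathbb E\{\langle G_m,w\rangle t\}=\frac{\langle w,g\rangle}{\sqrt n\lambda^2}\Pr(|\alpha+Z/\sqrt n|<\lambda^2).$$
Both sides vanish if $s=0$. This proves (2).

In Corollary 1, the perturbed laws eventually satisfy the assumptions of Theorem 2 with a smaller $\eta$. They have $w=\pm n^{-1/4}D\xi$ and $\alpha=n^{-1/2}\langle\bar M\xi,D\xi\rangle$, where $\bar M=(M_1+M_2)/2$. At the tie $s>0$, because $g\ne0$. The probability in (2) thus has a positive limit, while the factor in front of it is asymptotic to $\pm2n^{1/4}\langle D\xi,g\rangle/(\|V\|^2\|D\xi\|^2)$. ∎

### Proof of Theorem 1: the lower bounds in (iii)

We construct a law to which Corollary 1 applies. Take $f=\prod_j\pi_j$, so that $L_j$ acts on the $j$th coordinate alone. Multiplication by $\pi_j$ makes it similar to a symmetric matrix with diagonal $\ell_j$. Together with the row-sum bound for $L_j$, this shows that its largest eigenvalue $\lambda_j$ lies in $[\max\ell_j,2\max\ell_j]$. Let $\varphi_j$ be a corresponding eigenfunction, and put $\tilde\ell_j=\ell_j/\lambda_j$. Then $\max\tilde\ell_j\ge1/2$.

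Let $\pi_j$ put a mass $\delta_j$ on each nonzero point. As $\delta_j\to0$, we have $\ell_j(0)\to0$ and $\max\ell_j\to\infty$. We can therefore choose $\pi_2,\dots,\pi_d$ with $\tilde\ell_j(0)<1/4$, and then $\pi_1$ with $\tilde\ell_1(0)<\min\tilde\ell_2$.

Next choose positive probability vectors $\nu_j$ such that $\sum_y\nu_j(y)\tilde\ell_j(y)$ equals $1/3$ for $j\le2$ and $1/4$ for $j\ge3$. With $\sigma^2=\prod\nu_j$ and $\varphi=\prod\varphi_j$,
$$V_1=V_2=3\rho\varphi,\qquad V_j=4\rho\varphi\quad(j\ge3).$$

The range of $D$ contains $\rho\,L_1\mathbb I_{x_1=0}$ and $\rho\,\varphi_2(x_2)$. Some nontrivial combination $D\xi$ of these two functions is orthogonal to $V$. Since $\ell_1(0)>0$ and $\varphi_2$ is nonconstant, $D\xi(x)\ne0$ at some $x$ with $x_1=0$. At that point
$$D(x,x)=\tfrac32\{\tilde\ell_1(0)-\tilde\ell_2(x_2)\}\ne0 .$$
By (3), $\langle g,D\xi\rangle$ is a nonconstant affine function of $\mu_3(x)$. Choose centred three-point error laws with variances $\sigma^2$ for which it is nonzero. Corollary 1 now applies. ∎

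### Proof of Theorem 3

At a tie $g=\sigma^2b$, with $b=D^*V$. We have $\Pi g=0$ exactly when $\langle D^*g,\xi\rangle=0$ for all $\xi\perp b$. Also $\|g\|\le Cs$, by Cauchy–Schwarz. Therefore
$$\kappa(m)=0\iff D^*(\sigma^2b)\text{ is a multiple of }b .\tag{7}$$
This is a system of polynomial equations on the affine space $r+\ker D$. In the unstable case, $\kappa$ is thus positive on a dense set of ties. Moreover $\kappa$ is continuous: where $b\neq0$, the projection $\Pi$ is continuous and $s>0$, and everywhere $\kappa\le C\|b\|^{1/2}$.

Write $P_n$ for the probability in (2).

*Part (i).* Away from ties $\Lambda_n$ is locally bounded. By compactness it suffices to consider a closed ball of regular functions centred at a tie.

For $m$ in the ball, let $m_0$ be its orthogonal projection onto $r+\ker D$. Then $m_0$ is a tie in the ball, $w=D(m-m_0)$ and $\|m-m_0\|\le C\|w\|$. By (7), $D^*g(m_0)=\mu\,b(m_0)$, and we may take $|\mu|\le C$ because $g=\sigma^2b$. Since $g$ and $V$ are Lipschitz in $m$,
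$$\langle w,g(m)\rangle=\mu\langle w,V(m_0)\rangle+O(\|w\|^2)=\mu\alpha+O(\|w\|^2).$$

It remains to show that $|\alpha|P_n\le2\|w\|^2$. This is clear if $|\alpha|\le2\|w\|^2$ or $s=0$. Otherwise $P_n$ is the centred normal probability of an interval of length $2\|w\|^2$ at distance at least $|\alpha|/2$ from zero. Every centred normal density is at most $1/|\alpha|$ there. Hence $\Lambda_n=O(1)$.

*Part (ii), upper bound.* If $\Lambda_n\neq0$, put $z=\sqrt n\|w\|^2/s$. Then $P_n\le2\Phi(z)-1\le\min(z,\gamma\sqrt z)$, so
$$|\Lambda_n|\le\frac{CP_n}{\|w\|},\qquad|\Lambda_n|\le C\sqrt n\|w\|,\qquad\frac{|\Lambda_n|}{n^{1/4}}\le\frac{2\gamma|\langle w,g\rangle|}{\|w\|\|p\|^2\sqrt s}\le C\sqrt s .\tag{8}$$

Consider $m_n\in\mathcal B$ along a subsequence on which $n^{-1/4}|\Lambda_n|$ has a positive limit. We may assume that $m_n\to m_0$ and $w_n/\|w_n\|\to w_0$. By (8), $\|w_n\|$ is of exact order $n^{-1/4}$, and both $P_n$ and $s$ stay away from zero. Hence $m_0$ is a tie and $\alpha_n=O(n^{-1/2})$. It follows that
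$$\langle V(m_0),w_0\rangle=\lim\alpha_n/\|w_n\|=0 .$$
So $w_0$ is a unit vector in $\mathrm{range}(D)\cap V(m_0)^\perp$. By the third bound in (8), the limit is at most $\gamma\kappa(m_0)$.

*Part (ii), lower bound.* Let $m_0$ be a tie in the interior of $\mathcal B$ with $\kappa(m_0)>0$, so that $b\ne0$ and $s>0$ there. Let $z_*$ attain the maximum defining $\gamma$. Choose $\xi$ with
$$D\xi=\pm(z_*s)^{1/2}\,\Pi g/\|\Pi g\|,$$
and set
$$m_\delta=m_0+\delta\xi-\delta^2\langle\bar M\xi,D\xi\rangle\,b/\|b\|^2 .$$
Then $w=\delta D\xi+O(\delta^2)$. In $\alpha=\langle\bar M(m_\delta-r),D(m_\delta-r)\rangle$, the term in $\delta$ vanishes because $D\xi\perp V$, and the terms in $\delta^2$ cancel because $D^*V=b$. Thus $\alpha=O(\delta^3)$.

For $\delta=n^{-1/4}$ we get $P_n\to2\Phi(z_*)-1$ and $n^{-1/4}\Lambda_n\to\pm\gamma\kappa(m_0)$. Interior ties are dense among the ties of $\mathcal B$ and $\kappa$ is continuous, so both limits follow.

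Finally, take the plus sign and fix a small $\delta$. Then $|\alpha|<\|w\|^2$, so $P_n\to1$ and $\lim_n\Lambda_n$ is positive and of order $1/\delta$. The remainder in (2) is uniform in $\delta$, which proves the last assertion. ∎

### Proof of Theorem 4

Identify functions on $\mathbb T$ with $c\times c$ matrices. Write $\circ$ for the entrywise product and $[J,F]=JF-FJ$; division is entrywise. Let $k$ be the common first-order kernel weight, and let $J$ be the symmetric matrix with entries
$$J(y,z)=-k(y,z)\quad(y\ne z),\qquad J(y,y)=\sum_zk(y,z)\pi(z)/\pi(y).$$
We have $\tau_1=\tau_2=\tau$. For $\Psi=f\circ\varphi$ and any function $\xi$, direct substitution gives
$$f\circ L_1\varphi=J\Psi,\qquad f\circ L_2\varphi=\Psi J,\qquad D^*\xi=[J,\rho\circ\xi]/(2\tau\rho).$$

Ties thus correspond to matrices $\Psi$ that commute with $J$ and have $F=J\Psi\ne0$. Put $q=\rho^2/f$ and $B=[J,q\circ F]$. At a tie $\rho\circ V=q\circ F/\tau$, so
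$$b=B/(2\tau^2\rho),\qquad D^*b=[J,B]/(4\tau^3\rho).$$
By (7), the estimator is stable exactly when $B$ and $[J,B]$ are linearly dependent for every such $F$. If $q$ is constant, then $B=0$ and the estimator is stable.

Suppose that $q$ and $F$ are symmetric. Then $B$ is antisymmetric and $[J,B]$ is symmetric, so dependence forces $[J,B]=0$. The map $[J,\cdot]$ is self-adjoint for the Frobenius product and $B$ lies in its range, so $B=0$. For symmetric $q$, stability therefore implies that
$$q\circ F\text{ commutes with }J\text{ for every symmetric }F=J\Psi\text{ with }[J,\Psi]=0.\tag{9}$$

*Part (i).* Assume stability. Let $\Gamma=\mathbf{Diag}(\rho_1^2/\pi)$, and let $\chi$ be an eigenvector of $J$ with nonzero eigenvalue. With $F=\chi\chi^\top$, condition (9) says that $\Gamma\chi$ is an eigenvector of $J$. It has the same eigenvalue, because $\chi^\top\Gamma\chi>0$. Thus $\Gamma$ preserves all these eigenspaces and, being symmetric, also $\ker J$. So $\Gamma$ commutes with $J$. Since the kernel graph is connected, the diagonal of $\Gamma$ is constant.

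*Part (ii).* By (i), there are a positive start and a matrix $F$ for which $B$ and $[J,B]$ are independent. Keep this $F$, which is available for every start. Some $2\times2$ minor of the pair is then a nonzero polynomial in the entries of $r$. Every stable start lies in its zero set, which has Lebesgue measure zero.

*Part (iii), Aitchison–Aitken kernel.* Assume (9). The matrix $J$ is a multiple of $cI-\mathbf 1\mathbf 1^\top$, so a symmetric matrix commutes with $J$ exactly when its row sums are equal. Take $F=\chi\chi^\top$, where $\chi$ is the difference of the unit vectors at $y$ and $z$. Since $c\ge3$, the matrix $q\circ F$ has a zero row. Hence $q(y,y)=q(y,z)=q(z,z)$ for all $y\ne z$, and $q$ is constant.

*Part (iii), triangular kernel.* Assume (9). After rescaling, $J$ is the Laplacian of a path, with degrees $\deg y\in\{1,2\}$. Its spectrum is simple, so the matrices commuting with it are the polynomials in $J$. For $l<c$, the power $J^l$ vanishes beyond its $l$th off-diagonal and equals $(-1)^l$ on it. A commuting matrix that vanishes beyond the $l$th off-diagonal is therefore a polynomial of degree at most $l$, and is constant on that off-diagonal.

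By (9), $q\circ J=a_0I+a_1J$. The matrix $q'=q-a_1\mathbf 1\mathbf 1^\top$ also satisfies (9). It vanishes on the first off-diagonal, and $q'(y,y)=a_0/\deg y$.

Next write $q'\circ J^2=b_0I+b_1J+b_2J^2$. Since $c\ge4$, the entries $(0,1)$ and $(1,2)$ give $b_1+3b_2=b_1+4b_2=0$. Thus $b_1=b_2=0$. The diagonal entries then give $a_0(1+\deg y)=b_0$ for both degrees, so $a_0=0$.

Now suppose that $q'(y,z)=0$ for $|y-z|<l$, where $2\le l<c$. Then $E=q'\circ J^l$ is supported on $|y-z|=l$ and commutes with $J$, so it is constant there. The $(0,l-1)$ entry of $[J,E]$ equals $E(0,l)$, so $E=0$. Hence $q'$ also vanishes for $|y-z|=l$. By induction $q'=0$, so $q$, and therefore $r$, is constant. ∎
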